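# Distributed least squares for full-rank $AXB=C$ without dual or auxiliary variables

Claude

*Autonomous unpublished manuscript*

Dear editor,

When a network solves the matrix equation $AXB=C$, each variable of the algorithm is a matrix that must be stored, and usually transmitted, in every round. The number and size of these variables therefore matter alongside the convergence rate.

For row-column-column (RCC) data, Zeng et al. [1] used five variables per agent. Cheng et al. [2] obtained linear convergence with four: an estimate of $X$, an auxiliary matrix $Y$, and two multipliers. Ref. [3] transmits one matrix variable on a double-layered network. For general consensus problems, the methods with optimal round complexity in [4, 5] keep several vectors per agent, and Ref. [6] excludes linear convergence for a class of first-order updates that keep only one. Zero-gradient-sum algorithms [7] do keep one vector, but they require every local Hessian to be positive definite. This fails in the model of [2] as soon as an agent holds fewer rows of $A$ than $A$ has columns.

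This letter shows how far the reduction in [2] can go. We consider full-rank RCC data on a connected undirected graph, with known bounds $\kappa$ and $\chi$ on the conditioning of the data and of the graph. We allow local linear solves and a one-time, data-independent setup.

- Firstly, both multipliers can be deleted. Two variables converge linearly, at $O(\kappa\sqrt\chi)$ rounds per digit.
- Secondly, if the accuracy is fixed in advance, $Y$ can be deleted too. Each agent then stores and transmits only one matrix of the size of $X$.
- Thirdly, the order $\kappa\sqrt\chi$ is worst-case optimal among span algorithms, defined below, even when their memory is unlimited.

The main tool is a one-vector iteration for any network least squares problem with a unique solution. To our knowledge, it is the first to attain the optimal rate with one vector per agent when the local Hessians are singular.

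*Graph theory.* Let $\mathcal G$ have nodes $1,\dots,n$, with $n\ge2$, symmetric weights $p_{ij}\ge0$, and neighbor sets $\mathcal N_i$. Denote its Laplacian eigenvalues by $0=\lambda_1\le\dots\le\lambda_n$.

**Assumption 1.** $\mathcal G$ is connected, and the agents know a number $\chi\ge\lambda_n/\lambda_2$.

We use the locally computable weights

$$w_{ij}=p_{ij}\Big(\frac1{\delta_i}+\frac1{\delta_j}\Big),\qquad \delta_i=\sum_jp_{ij},\qquad d_i=\sum_jw_{ij}.$$

They satisfy $d_i\ge1$ and $\sum_{i<j}w_{ij}=n$.

The setup assigns labels $s_{ij}=-s_{ji}$ to the edges and the number $\tau_i=\sum_jw_{ij}s_{ij}$ to node $i$. Start from $s_{ij}=0$, put $\operatorname{sgn}0=1$, and make two sweeps, keeping the labels antisymmetric.

1. For $i=1,\dots,n$, agent $i$ reads the current sign $\sigma=\operatorname{sgn}\tau_i$ and adds $2\sigma$ to $s_{ij}$ for all neighbors $j>i$.
2. For $i=n,\dots,1$, agent $i$ reads the current sign $\sigma=\operatorname{sgn}\tau_i$ and adds $\sigma$ to $s_{ij}$ for all neighbors $j<i$.

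**Lemma 1.** After the sweeps, $|s_{ij}|\le3$, $|\tau_i|\ge d_i$, and $\sum_i\tau_i=0$.

The sweeps take at most $2n$ rounds of one-bit messages, once per graph. The round counts below exclude this setup.

*Problem formulation.* Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$, and $C\in\mathbb R^{m\times r}$. Agent $i$ knows a row block $A_{\mathrm hi}$ of $A$ and matching column blocks $B_{\mathrm vi}$ and $C_{\mathrm vi}$ of $B$ and $C$. The dimensions and the partition are known to all agents. Each agent seeks the least squares solution

$$X^*=(A^{\mathrm T}A)^{-1}A^{\mathrm T}CB^{\mathrm T}(BB^{\mathrm T})^{-1}.\tag{1}$$

**Assumption 2.** For all $i$, $\|A_{\mathrm hi}\|_2\le1$ and $\|B_{\mathrm vi}\|_2\le1$. The agents know a number $\kappa\ge1$ with $A^{\mathrm T}A\succeq n\kappa^{-2}I$ and $BB^{\mathrm T}\succeq n\kappa^{-2}I$.

After scaling, such a $\kappa$ exists whenever the rank conditions of [2] hold.

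As in [2], arithmetic is exact, and the variables counted are those carried from one round to the next. Read-only data, coefficients, the clock, and temporary values within a round are not counted. A bar denotes an average over the agents. Unmarked norms are Euclidean for vectors, Frobenius for matrix variables and data, and operator norms for maps acting on them.

We begin with a general problem. Agent $i$ holds a vector $b_i$ and a self-adjoint operator $H_i$ on a Euclidean space, where

$$0\preceq H_i\preceq I,\qquad \bar H\succeq\nu^{-2}I\tag{2}$$

for a known $\nu\ge1$. To compute $z^*=\bar H^{-1}\bar b$, set $D_i=H_i+2\sqrt\chi\,\tau_iI$ and run

$$z_{i,0}=D_i^{-1}b_i,\qquad z_{i,t+1}=z_{i,t}-\alpha_tD_i^{-1}\sum_{j\in\mathcal N_i}w_{ij}(z_{i,t}-z_{j,t}).\tag{3}$$

By Lemma 1, each $D_i$ is positive or negative definite, with condition number at most $2$.

The step sizes depend only on $\nu$ and $\chi$. Define

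$$\theta_-=\frac1{61\nu^2\chi},\quad \theta_+=\frac1{17\chi},\quad y_-=\theta_-\theta_+,\quad y_+=\frac{70}{17\chi},\quad \varphi(\theta)=\theta(\theta+\theta_--\theta_+).$$

Let $N$ be the least power of two with $N\ge66\nu\sqrt\chi$. Starting from the list $(0)$, repeatedly replace every entry $c$ by the pair $-\sqrt{(1+c)/2},\ \sqrt{(1+c)/2}$, until the list is $(\zeta_1,\dots,\zeta_N)$. Let $1/\alpha_{2k-2}$ be the positive root and $1/\alpha_{2k-1}$ the negative root of

$$\varphi(\theta)=y_k,\qquad y_k=\tfrac12(y_++y_-)-\tfrac12(y_+-y_-)\zeta_k.\tag{4}$$

Repeat these steps with period $2N$.

**Theorem 1.** Under Assumption 1 and (2), the stacked iterates of (3) satisfy

$$\|z_{2Nj}-\mathbf 1_n\otimes z^*\|\le10\nu^2\,3^{-j}\|b\|\qquad(j\ge0),\tag{5}$$

$$\|z_t-\mathbf 1_n\otimes z^*\|\le1050\nu^2\sqrt\chi\,\|b\|\exp\Big(-\frac t{250\nu\sqrt\chi}\Big)\qquad(t\ge0).\tag{6}$$

**Remark 1.** Iteration (3) conserves $\sum_iD_iz_i$, which is the principle of [7]. Shifts with zero sum appear in [4, Section 4.3], where they equalize strong convexity. They cannot make all local Hessians positive definite when all are singular. Here we instead make some local problems strongly concave, using shifts that cancel along edges. The spectrum then lies in two intervals of opposite signs, and the rate depends on the geometric mean of their distances from zero. Polynomial iteration on two intervals is classical [8]. The order of the $\zeta_k$ is the reversed Lebedev–Finogenov order [9, 10].

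For the matrix equation, take $z=(X,Y)\in\mathbb R^{p\times q}\times\mathbb R^{m\times q}$ and rescale the penalty model of [2]:

$$f_i(X,Y)=\frac16\Big(\|A_{\mathrm hi}X-\kappa^{-1}Y_{\mathrm hi}\|^2+\|YB_{\mathrm vi}-\kappa C_{\mathrm vi}\|^2\Big).\tag{7}$$

Here $Y_{\mathrm hi}$ is the $i$th row block of $Y$. Let $H_i$ be the Hessian of $f_i$ and $b_i=(0,\kappa C_{\mathrm vi}B_{\mathrm vi}^{\mathrm T}/3)$, so that $\nabla f_i(z)=H_iz-b_i$.

**Theorem 2.** Under Assumptions 1 and 2, run (3) on (7) with $\nu=3\kappa$. The only variables of agent $i$ are $X_i$ and $Y_i$, and for all $i$ and $t$,

$$\|X_{i,t}-X^*\|\le3150\kappa^3\sqrt\chi\,\|C\|\exp\Big(-\frac t{750\kappa\sqrt\chi}\Big).$$

We now remove $Y$. Iteration (3) reads $b_i$ only at initialization, so it can work in place. A *phase* takes the current matrices $X_i$ as the $b_i$ and runs (3) for a number of full periods. We use three kinds:

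- $H_iX=X$, with $\nu=1$, averages the $X_i$;
- $H_iX=XB_{\mathrm vi}B_{\mathrm vi}^{\mathrm T}$, with $\nu=\kappa$, multiplies their average on the right by $(BB^{\mathrm T}/n)^{-1}$;
- $H_iX=A_{\mathrm hi}^{\mathrm T}A_{\mathrm hi}X$, with $\nu=\kappa$, multiplies their average on the left by $(A^{\mathrm T}A/n)^{-1}$.

By (1), it remains to build $A^{\mathrm T}CB^{\mathrm T}/n^2$ in the $X_i$. This matrix equals $\bar F\bar J$, where $J_i=C_{\mathrm vi}B_{\mathrm vi}^{\mathrm T}$ and $F_i$ is $A^{\mathrm T}$ with the columns unknown to agent $i$ replaced by zeros.

Suppose $p\ge2$; Appendix C gives the variant for $p=1$. Split $X_i$ into its top $\lceil p/2\rceil$ rows $U_i$ and its remaining rows $V_i$. Cut the indices $1,\dots,m$ into groups with as many elements as $V_i$ has rows, padding the data with zeros in the last group. Let $J_{i,k}$ consist of the rows of $J_i$ in group $k$. Let $F_{i,k}$ be the submatrix of $F_i$ with the row indices of $U_i$ and the columns in group $k$.

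Starting from $X_i=0$, perform the following four updates for each $k$, with an averaging phase after every update:

$$U_i\leftarrow U_i-F_{i,k}V_i,\quad V_i\leftarrow V_i+J_{i,k},\quad U_i\leftarrow U_i+F_{i,k}V_i,\quad V_i\leftarrow V_i-J_{i,k}.\tag{8}$$

Then repeat the procedure with the roles of $U_i$ and $V_i$ exchanged. Finish with one phase of the second kind and one of the third.

**Theorem 3.** Under Assumptions 1 and 2, fix $\varepsilon\in(0,1/2]$. With $O(\log(m\kappa/\varepsilon))$ periods per phase, this algorithm ends with $\|X_i-X^*\|\le\varepsilon\|C\|$ for all $i$ after

$$O\Big(\Big(\frac mp+\kappa\Big)\sqrt\chi\,\log\frac{m\kappa}\varepsilon\Big)\tag{9}$$

rounds. The implied constants are absolute. The only variable and the only message of agent $i$ is $X_i\in\mathbb R^{p\times q}$.

**Remark 2.** Sequence (8) is the register commutator of Ben-Or and Cleve [11], applied to network averages. It lets one half of $X$ stand in for $Y$ and then restores the contents of that half. The memory per agent falls from $2(m+p)q$ numbers in [2] to $(m+p)q$ in Theorem 2 and to $pq$ in Theorem 3. The last is the size of the answer itself. Apart from the logarithms, the total traffic per link is $O(mq\kappa\sqrt\chi)$ in Theorem 2 and $O((m+p\kappa)q\sqrt\chi)$ in Theorem 3.

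Finally, we give lower bounds for two classes of algorithms. Both classes contain the algorithms of Theorems 2 and 3, as well as that of [2] started at zero.

Put $\mathcal R_{i,-1}=\{0\}$. Let $\mathcal R_{i,t}\subseteq\mathbb R^{1\times q}$ be the smallest subspace that is invariant under right multiplication by $B_{\mathrm vi}B_{\mathrm vi}^{\mathrm T}$, contains the rows of $C_{\mathrm vi}B_{\mathrm vi}^{\mathrm T}$, and contains $\mathcal R_{j,t-1}$ for all $j\in\mathcal N_i\cup\{i\}$. A *span algorithm* is one for which the rows of $X_{i,t}$ lie in $\mathcal R_{i,t}$. Its memory, message size, and access to $A$ are unrestricted.

In a *linear algorithm*, the states, messages, and output of agent $i$ are linear functions of $C_{\mathrm vi}$ and the messages received so far. The coefficients may depend arbitrarily on time, the graph, the known parameters, $A_{\mathrm hi}$, and $B_{\mathrm vi}$. The state sizes, message sizes, and number of rounds are fixed in advance.

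**Theorem 4.** Let $\kappa\ge2$.

(a) Let $\mathcal G$ be the unit-weight path on $n=3k$ nodes, and let $\chi=\lambda_n/\lambda_2$. For every integer $t_0\ge1$ there is an instance with $q=2t_0+4$, satisfying Assumption 2, on which every span algorithm has

$$\|X_{i,t}-X^*\|\ge\frac{\|C\|}{25n\kappa}\exp\Big(-\frac{6t}{\kappa\sqrt\chi}\Big)\qquad\text{for all }i\text{ and }t\le t_0.$$

(b) Let $n=2$ and $m>p$, and let agent 2 hold $p$ rows of $A$ and $q$ columns of $B$. Suppose a linear algorithm reaches error at most $\varepsilon\|C\|$ at both agents on all instances satisfying Assumption 2, where $\varepsilon<1/(2\sqrt q)$. Then agent 2 sends at least $mq$ numbers in total. If it reads $C_{\mathrm v2}$ only at initialization, its initial state has at least $mq$ entries.

**Remark 3.** Part (a) adapts the chain construction of [4, 12], and part (b) is a dimension count in the spirit of [13]. By (a), extra variables cannot improve the exponent in Theorem 2 by more than a constant factor within the span class. By (b), the memory in Theorem 2 is within a factor $1+p/m$ of the worst-case minimum for linear algorithms that read $C$ once. Part (b) also shows that linear algorithms with $p\times q$ messages can require $m/p$ rounds. We do not claim that the factor multiplying $m/p$ in (9) is necessary.

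*Conclusion.* For full-rank RCC data, two of the four variables in [2] suffice for linear convergence at the best worst-case order available to span algorithms. The solution matrix alone suffices for any prescribed accuracy. In return, our algorithms need known conditioning bounds, a graph setup, well-conditioned local solves, periodic step sizes, and a prescribed initial state, whereas the algorithm of [2] may start anywhere.

**Supporting information** The proofs are in Appendixes A–D, after the references.

## Appendix A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Each edge label changes once by $\pm2$ and once by $\pm1$, so $|s_{ij}|\le3$. Antisymmetry gives $\sum_i\tau_i=0$.

Put $d_i^+=\sum_{j>i}w_{ij}$ and $d_i^-=\sum_{j<i}w_{ij}$. After the turn of agent $i$ in the first sweep, $|\tau_i|\ge2d_i^+$, and the rest of that sweep touches no edge at $i$. In the second sweep, the agents $j>i$ change $\tau_i$ by at most $d_i^+$ in total. The turn of agent $i$ then increases $|\tau_i|$ by $d_i^-$, and later turns touch no edge at $i$. Hence $|\tau_i|\ge d_i^++d_i^-=d_i$. ∎

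*Proof of Theorem 1.* Let $W$ be the Laplacian of the weights $w_{ij}$, acting on stacked vectors, and let $D=\operatorname{blkdiag}\{D_i\}$. Write

$$\mathcal E(v)=\langle v,Wv\rangle=\sum_{i<j}w_{ij}\|v_i-v_j\|^2=\sum_{i,j}\frac{p_{ij}}{\delta_j}\|v_i-v_j\|^2.$$

Lemma 1 gives

$$\sum_iD_i=n\bar H,\qquad \|D_i^{-1}\|\le\frac1{2\sqrt\chi\,d_i-1}\le\frac1{\sqrt\chi\,d_i}.\tag{A1}$$

**Step 1: estimates for vectors with zero mean.** Suppose $\sum_iu_i=0$ and $\mathcal E(u)=1$. Since $\delta_i\le\lambda_n$, we have $w_{ij}\ge2p_{ij}/\lambda_n$, and therefore $\|u\|^2\le\chi/2$. Using $d_i=1+\sum_jp_{ij}/\delta_j$ and $\|u_i\|^2\le2\|u_j\|^2+2\|u_i-u_j\|^2$, we get

$$\sum_id_i\|u_i\|^2\le3\|u\|^2+2\mathcal E(u)\le\frac{7\chi}2.$$

Antisymmetry of the labels and the Cauchy–Schwarz inequality give

$$\Big|\sum_i\tau_i\|u_i\|^2\Big|=\Big|\sum_{i<j}w_{ij}s_{ij}\langle u_i-u_j,u_i+u_j\rangle\Big|\le3\Big(2\sum_id_i\|u_i\|^2\Big)^{1/2}\le8\sqrt\chi,$$

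$$\Big\|\sum_i\tau_iu_i\Big\|=\Big\|\sum_{i<j}w_{ij}s_{ij}(u_i-u_j)\Big\|\le3\sqrt n.$$

Also, $0\le\sum_i\langle u_i,H_iu_i\rangle\le\chi/2$ and $\|\sum_iH_iu_i\|\le\sqrt{n\chi/2}$. With $g=\sum_iD_iu_i$, it follows that

$$-16\chi\le\langle u,Du\rangle\le17\chi,\qquad \|g\|^2\le(6+2^{-1/2})^2n\chi\le45n\chi.\tag{A2}$$

**Step 2: the spectrum.** Let $\mathcal S=\{v:\sum_iD_iv_i=0\}$. Because $\sum_iD_i$ is invertible, $\mathcal S$ contains no nonzero consensus vector. Thus $\langle v,Wv'\rangle$ is an inner product on $\mathcal S$. The operator $M=D^{-1}W$ maps $\mathcal S$ into itself and is self-adjoint in this inner product.

Take $v\in\mathcal S$ with $\mathcal E(v)=1$, and write $v_i=u_i+\bar v$. Step 1 applies to $u$, and the definition of $\mathcal S$ gives $n\bar H\bar v=-g$. By (2) and (A2),

$$\langle v,Dv\rangle=\langle u,Du\rangle-\langle g,(n\bar H)^{-1}g\rangle\in[-61\nu^2\chi,\ 17\chi],\tag{A3}$$

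$$\|v\|^2=\|u\|^2+n\|\bar v\|^2\le46\nu^4\chi.\tag{A4}$$

Suppose in addition that $Mv=\theta v$. Then $Wv=\theta Dv$, so $1=\theta\langle v,Dv\rangle$. By (A3), either $\theta\le-\theta_-$ or $\theta\ge\theta_+$.

For an upper bound, the Cauchy–Schwarz inequality gives $\|(Wv)_i\|^2\le d_i\sum_jw_{ij}\|v_i-v_j\|^2$. Together with (A1), this yields

$$|\theta|=|\langle D^{-1}Wv,Wv\rangle|\le\frac1{\sqrt\chi}\sum_i\frac{\|(Wv)_i\|^2}{d_i}\le\frac2{\sqrt\chi}.$$

Since $\varphi(\theta)=(\theta+\theta_-)(\theta-\theta_+)+y_-$ and $\theta_-<\theta_+$, every eigenvalue of $M$ on $\mathcal S$ satisfies

$$y_-\le\varphi(\theta)\le\frac2{\sqrt\chi}\Big(\frac2{\sqrt\chi}+\theta_+\Big)\le y_+.\tag{A5}$$

**Step 3: the step sizes.** Let $P_t(\theta)=\prod_{s<t}(1-\alpha_s\theta)$, and put

$$\xi=\frac{y_++y_--2\varphi(\theta)}{y_+-y_-},\qquad \xi_0=\frac{y_++y_-}{y_+-y_-}>1.$$

By (A5), $|\xi|\le1$ on the spectrum. By (4),

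$$(1-\alpha_{2k-2}\theta)(1-\alpha_{2k-1}\theta)=1-\frac{\varphi(\theta)}{y_k}=\frac{\xi-\zeta_k}{\xi_0-\zeta_k}.$$

Let $T_l$ be the Chebyshev polynomial of degree $l$. For $|c|<1$, define

$$R_{l,c}=\frac{T_l(\xi)-c}{T_l(\xi_0)-c},\qquad c'=\sqrt{\frac{1+c}2}.$$

The identity $T_{2l}=2T_l^2-1$ gives $R_{2l,c}=R_{l,-c'}R_{l,c'}$. Repeated splitting of $R_{N,0}$ produces a binary tree whose leaves are $R_{1,\zeta_1},\dots,R_{1,\zeta_N}$, in this order. Every proper initial product of leaves is a product of left children, and on the spectrum each left child satisfies

$$|R_{l,-c'}|\le\frac{1+c'}{T_l(\xi_0)+c'}\le1.$$

For the full product, note that $y_+/y_-=4270\nu^2\chi\le N^2$. Convexity of $T_N$ on $[1,\infty)$ gives $T_N(\xi_0)\ge1+N^2(\xi_0-1)\ge3$. Hence, on the spectrum,

$$|P_t|\le3^{-\lfloor t/(2N)\rfloor}\qquad\text{for even }t.$$

For odd $t$ there is one further factor $1-\alpha\theta$, where $1/\alpha$ is the positive root of (4). This root is at least $\theta_+$, because $y_k\ge y_-=\varphi(\theta_+)$. The factor therefore has modulus at most $1+34\sqrt\chi\le35\sqrt\chi$.

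**Step 4: the error.** Let $v_t=z_t-\mathbf 1_n\otimes z^*$. Then $\sum_iD_iv_{i,0}=n\bar b-n\bar Hz^*=0$, so $v_0\in\mathcal S$, and $v_t=P_t(M)v_0$. By (A1),

$$\mathcal E(v_0)=\mathcal E(z_0)\le2\sum_id_i\|D_i^{-1}b_i\|^2\le\frac2\chi\|b\|^2.$$

The spectral theorem and (A4) now give

$$\|v_t\|\le\sqrt{92}\,\nu^2\|b\|\max_\theta|P_t(\theta)|,$$

where the maximum is over the spectrum of $M$ on $\mathcal S$. Step 3 yields (5). It also yields (6), since $2N<264\nu\sqrt\chi$ implies $3^{-\lfloor t/(2N)\rfloor}\le3\exp(-t/(250\nu\sqrt\chi))$. ∎

## Appendix B. Proof of Theorem 2

For $z=(X,Y)$, Assumption 2 gives

$$0\le\langle z,H_iz\rangle=\frac13\Big(\|A_{\mathrm hi}X-\kappa^{-1}Y_{\mathrm hi}\|^2+\|YB_{\mathrm vi}\|^2\Big)\le\|z\|^2.$$

Put $\Phi=\|AX-\kappa^{-1}Y\|^2+\|YB\|^2$, so that $\langle z,\bar Hz\rangle=\Phi/(3n)$. We have $n\kappa^{-2}\|Y\|^2\le\|YB\|^2\le\Phi$ and

$$n\kappa^{-2}\|X\|^2\le\|AX\|^2\le2\|AX-\kappa^{-1}Y\|^2+2\kappa^{-2}\|Y\|^2\le2\Phi.$$

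Thus $\|z\|^2\le3\kappa^2\Phi/n$, and (2) holds with $\nu=3\kappa$.

The exactness of the penalty is the observation of [2, Theorem 1], which we verify for (7). The equation $\bar Hz=\bar b$ reads

$$A^{\mathrm T}(AX-\kappa^{-1}Y)=0,\qquad YBB^{\mathrm T}-\kappa^{-1}(AX-\kappa^{-1}Y)=\kappa CB^{\mathrm T}.$$

Multiplying the second equation by $\kappa^{-1}A^{\mathrm T}$ and using the first gives $A^{\mathrm T}AXBB^{\mathrm T}=A^{\mathrm T}CB^{\mathrm T}$. The first component of $z^*$ is therefore $X^*$. Since $\|b\|\le\kappa\|C\|/3$, the theorem follows from (6). ∎

## Appendix C. Proof of Theorem 3

**Exact phases.** First replace each phase by its limit, the map $(X_i)_i\mapsto\mathbf 1_n\otimes\bar H^{-1}\bar X$. The agents then agree after every phase. For $p\ge2$, sequence (8) acts on their common state as

$$(U,V)\to(U-\bar F_kV,\,V)\to(U-\bar F_kV,\,V+\bar J_k)\to(U+\bar F_k\bar J_k,\,V+\bar J_k)\to(U+\bar F_k\bar J_k,\,V).$$

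The first pass thus puts the top rows of $\bar F\bar J$ in $U$. The second pass puts the bottom rows in $V$ and restores $U$.

For $p=1$, let $a_k$ be the $k$th entry of $A$, let $J_{i,k}$ be the $k$th row of $J_i$, and put $\mu_k=1+a_k/n\in[1/2,3/2]$. To multiply a common state by $\mu_k^{\pm1}$, the owner of $a_k$ multiplies its own state by $1+n(\mu_k^{\pm1}-1)$ before an averaging phase. This local factor has modulus at most $3$. Replace (8) by four steps, each ending in an averaging phase: multiply by $\mu_k^{-1}$, add $J_{i,k}$, multiply by $\mu_k$, and subtract $J_{i,k}$. Their net effect is to add $(a_k/n)\bar J_k$, and the sum over $k$ is again $\bar F\bar J$.

In both cases the last two phases produce $X^*$, by (1). The total number of phases is $K\le30m/p$, because $m\ge p$ and, for $p\ge2$, the two halves have at least $p/2$ and $p/3$ rows.

**Stability.** Write the $l$th step on stacked states as $x\mapsto\Pi_l(S_lx+h_l)$. Here $\Pi_l$ is the exact phase, and the local update satisfies $\|S_l\|\le3$ and $\|h_l\|\le\|C\|$. Averaging phases have norm $1$. In the last two steps, $S_l=I$, $h_l=0$, and $\|\Pi_l\|\le\kappa^2$.

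Every product of consecutive maps $\Pi_lS_l$ has norm at most $\Gamma=12\kappa^4$. To see this, consider the averaging steps in the product. The first has norm at most $3$ and produces a consensus state. On consensus states, the nontrivial linear parts of the following steps cancel in successive pairs. At most two survive, one at each end, and each has norm at most $2$. The last two phases contribute at most $\kappa^4$.

In particular, the exact states satisfy $\|x_l\|\le K\Gamma\|C\|$.

**Finite phases.** By (5), a phase of $j$ periods is a linear map $\tilde\Pi_l$ with $\|\tilde\Pi_l-\Pi_l\|\le\eta$, where $\eta=10\kappa^23^{-j}$. The difference $e_l$ between the computed and exact states satisfies $e_0=0$ and

$$e_l=\Pi_lS_le_{l-1}+(\tilde\Pi_l-\Pi_l)\big(S_l(x_{l-1}+e_{l-1})+h_l\big).$$

If $\|e_{l-1}\|\le\|C\|$, the second term has norm at most $\eta(3K\Gamma+4)\|C\|\le4K\Gamma\eta\|C\|$.

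Choose the least $j$ with $\eta\le\varepsilon/(4K^2\Gamma^2)$. Unrolling the recursion and using induction on $l$ gives

$$\|e_l\|\le4K^2\Gamma^2\eta\|C\|\le\varepsilon\|C\|\qquad(l\le K).$$

This choice has $j=O(\log(m\kappa/\varepsilon))$. Each averaging phase takes $O(j\sqrt\chi)$ rounds, and each of the last two phases takes $O(j\kappa\sqrt\chi)$ rounds. Summing gives (9). Every operation overwrites $X_i$, and only $X_i$ is transmitted. ∎

## Appendix D. Proof of Theorem 4

**(a)** On the path, $\chi=\cot^2(\pi/(2n))\le4k^2$. Put $\beta=\kappa^{-2}\le1/4$, and define $\rho\in(0,1)$ by

$$\rho+\rho^{-1}-2=\frac{6\beta}{1-\beta}.$$

Since $2\cosh x-2\ge x^2$, we have $\log(1/\rho)\le\sqrt8/\kappa$.

Let $Q$ be the symmetric matrix of the quadratic form

$$x_1^2+\sum_{l=1}^{q-1}(x_l-x_{l+1})^2+(1-\rho)x_q^2.$$

Write $Q=Q'+Q''$, where $Q'$ collects the differences with odd $l$. As $q$ is even, both parts are positive semidefinite with spectral norm at most $2$. Set $Q_i=Q'$ for the *left* agents $i\le k$, $Q_i=Q''$ for the *right* agents $i>2k$, and $Q_i=0$ for the *middle* agents.

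Take $p=1$ and $m=n$, and let $e_1,\dots,e_q$ now denote the unit row vectors. Define

$$A_{\mathrm hi}=1,\qquad G_i=\beta I+\frac{1-\beta}2Q_i,\qquad B_{\mathrm vi}=G_i^{1/2},\qquad C_{\mathrm vi}=\mathbf 1_me_1G_i^{-1/2}.$$

Since $\beta I\preceq G_i\preceq I$, Assumption 2 holds, $\|C\|\le n\kappa$, and $X^*=e_1\bar G^{-1}$ has norm at least $1$. Direct multiplication gives

$$(\rho,\rho^2,\dots,\rho^q)\,\bar G=\frac{1-\beta}6e_1,$$

so $X^*$ is a multiple of $(\rho,\dots,\rho^q)$.

Let $E_l=\operatorname{span}\{e_1,\dots,e_l\}$. This space is invariant under $G_i$ for left agents when $l$ is even, for right agents when $l$ is odd, and for middle agents always. All rows of $C_{\mathrm vi}B_{\mathrm vi}^{\mathrm T}$ equal $e_1$.

We claim that $\mathcal R_{i,t}\subseteq E_l$ for all $i$ whenever $t<(l-1)k$. This is trivial for $l=1$. Assume it for $l-1$, and suppose $l$ is even. The invariances just listed show, by induction on $s=0,\dots,k$, that in round $(l-2)k+s$ the agents at distance greater than $s$ from the left group remain in $E_{l-1}$, while all others remain in $E_l$. Here we use that every right agent has distance at least $k+1$ from the left group. For odd $l$, exchange left and right. This proves the claim.

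For $t\le t_0$, it follows that $X_{i,t}\in E_l$ with $l=2+\lfloor t/k\rfloor\le q/2$. Therefore

$$\frac{\|X_{i,t}-X^*\|}{\|X^*\|}\ge\Bigg(\frac{\sum_{j=l+1}^q\rho^{2j}}{\sum_{j=1}^q\rho^{2j}}\Bigg)^{1/2}\ge\frac{\rho^l}{\sqrt2}\ge\frac{\exp(-2\sqrt2)}{\sqrt2}\exp\Big(-\frac{\sqrt8\,t}{\kappa k}\Big)\ge\frac1{25}\exp\Big(-\frac{6t}{\kappa\sqrt\chi}\Big).$$

Together with $\|X^*\|\ge\|C\|/(n\kappa)$, this proves (a).

**(b)** Set $A_{\mathrm h2}=I_p$, $B_{\mathrm v2}=I_q$, $C_{\mathrm v2}=Z\in\mathbb R^{m\times q}$, $B_{\mathrm v1}=0$, and $C_{\mathrm v1}=0$. Assumption 2 holds for every $A_{\mathrm h1}$ with $\|A_{\mathrm h1}\|_2\le1$.

Run agent 2 with all incoming messages equal to zero. Its outgoing messages are a linear function of $Z$ that does not depend on $A_{\mathrm h1}$. If either conclusion of (b) fails, this function has rank less than $mq$, so it vanishes at some $Z\ne0$. For this $Z$, induction on the rounds shows that both agents send only zeros in the actual run, whatever $A_{\mathrm h1}$ is. Agent 1 therefore outputs $0$.

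Let $u$ be a unit top left singular vector of $Z_{\mathrm h1}$. Let $A_{\mathrm h1}$ have first column $\pm u$ and all other columns zero. By the parallelogram law, one of the two signs gives

$$\|A^{\mathrm T}Z\|^2\ge\|Z_{\mathrm h1}\|_2^2+\|Z_{\mathrm h2}\|^2\ge\frac{\|Z\|^2}q.$$

Since $A^{\mathrm T}A\preceq2I$ and $X^*=(A^{\mathrm T}A)^{-1}A^{\mathrm T}Z$, the error of agent 1 is $\|X^*\|\ge\|C\|/(2\sqrt q)>\varepsilon\|C\|$. This is a contradiction. ∎
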